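\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem*{Known}{Theorem}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\mar}{mar}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Fragility of Value in Unbounded Worlds\\ and under Accurate Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI system can care about everything that humans care about and still do harm by weighing those things wrongly. Cross, Cymbalista, Harwood, and Faustino showed that, if the feasible attribute values are bounded, such a system can be $\eta$-catastrophic exactly when some Pareto-optimal state has human value at most $\eta$. Without boundedness, both directions of this equivalence fail. In this paper, we give a necessary and sufficient condition that holds for every feasible set and reduces to theirs for bounded ones. The catastrophic proxy can moreover be chosen to equal the human value function on any compact set of feasible attribute states that avoids a single point. We also determine exactly when catastrophic proxies are typical in the sense of Baire category. Finally, we solve the existence problem, again for every feasible set, when training gets the agent's tradeoffs right up to a factor $\kappa$.
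\end{abstract}

\section{Introduction}\label{sec:introduction}
When we hand a decision to someone else, it is rarely enough to list the things that matter to us. A builder who likes both low costs and strong walls may still build a house that we would not live in. The same difficulty arises with artificial intelligence, and it grows with the range of outcomes that a system is able to bring about.

\citet{cross2026} made this difficulty precise. In their attributes framework, human value is an increasing function of finitely many attributes, and training ensures that the agent's value is also increasing in each of them. Their main theorem says that such an agent can be guaranteed to drive human value down to $\eta$ if and only if the Pareto frontier contains a state worth at most $\eta$.

That theorem leaves three questions open. First, it assumes that the attributes are bounded, which excludes an agent that pursues one attribute forever at the expense of the others. Second, it does not say whether catastrophic proxies are exceptional or common. Third, its proxy condition has no accuracy parameter, so it cannot tell us what is gained by teaching the agent approximately the right tradeoffs.

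In this paper, we take up all three. Our primary result, Theorem~\ref{thm:main}, removes the boundedness assumption and puts no other assumption in its place. Theorem~\ref{thm:typical} characterizes the worlds in which catastrophic proxies are topologically typical. Theorem~\ref{thm:accurate} gives the exact existence condition at every level of accuracy. None of these results requires the feasible set to be closed or convex, or the value functions to be bounded or differentiable.

\subsection{Section Rundown}
Section~\ref{sec:scenario} recalls the model and proves a test for catastrophe that remains valid for unbounded value functions. Section~\ref{sec:unbounded} treats arbitrary feasible sets under the original proxy condition, and Section~\ref{sec:accuracy} treats the stronger condition that tradeoffs be accurate. These two sections can be read in either order. The proofs of the three theorems are in Appendix~\ref{sec:proofs}.

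\section{Related Work}\label{sec:related}
The closest work is that of \citet{cross2026}, whose model and terminology we use and whose Theorem~6.1 we strengthen. Their framework builds on \citet{zhuang2020}, who study proxies that omit an attribute. Zhuang and Hadfield-Menell tie arbitrarily large losses to compactness of the sets of feasible states above each level of human value. We return to that hypothesis in both of our frameworks, for proxies that omit nothing.

Other accounts of Goodhart's law are probabilistic. \citet{elmhamdi2024} and \citet{majka2025} study the expectation of a goal conditioned on a high proxy value, and \citet{marklund2026} show that avoiding catastrophe can require a proxy to carry a very large amount of information about the true reward. These results depend on a given probability distribution, whereas our conditions involve only the feasible set and the human value function.

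Representing Pareto-optimal points as maximizers of increasing functions is a classical topic in vector optimization \citep{jahn1984,gerth1990}. Our problem differs in that no maximizer need exist and every maximizing family of distributions must be controlled. We borrow several standard ideas. The separation of upward and downward closed sets by monotone functions goes back to \citet{nachbin1965}. The proof of Theorem~\ref{thm:accurate} adapts the extension formula of \citet{mcshane1934} and a step from the variational principle of \citet{ekeland1974}. For additive value functions, its condition is a relative of the proper efficiency of \citet{geoffrion1968}. We prove the versions that we need.

\section{Alignment Scenario}\label{sec:scenario}
The world states form a standard Borel space $X$, with a fixed Polish topology. A Borel map $L:X\to\R^n$ records the attributes of each state, and $S=L(X)$ is the set of \textbf{feasible attribute states}. We write $s\preceq r$ if $s_i\le r_i$ for all $i$, and $s\prec r$ if also $s\ne r$. A function $V$ is strictly increasing if $s\prec r$ implies $V(s)<V(r)$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum, $e_i$ is the $i$th basis vector, $\bm1=(1,\dots,1)$, and $a_+=\max(a,0)$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

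Let $\mathcal V$ be the set of continuous, strictly increasing functions $\R^n\to\R$. The human value function is $f=U\circ L$ for a fixed $U\in\mathcal V$, and a \textbf{tradeoff proxy} is any $g=V\circ L$ with $V\in\mathcal V$. The next two definitions are those of \citet{cross2026}. We have added integrability requirements, which hold automatically for bounded functions.

\begin{Definition}\label{def:optimizer}
An \textbf{optimizer} $\Omega$ takes a Borel target $g$ and a full-support prior $p$ under which $g$ is integrable. It returns distributions $\mu_k=\Omega_k(g,p)$, $k\ge0$, under which $g$ is integrable and for which
\begin{enumerate}
\item $\mu_0=p$;
\item $\E_{\mu_k}[g]$ is nondecreasing in $k$;
\item $\Pr_{\mu_k}[g>M]\to1$ as $k\to\infty$, for every $M<\sup g$;
\item $\E_{\mu_k}[g]\to\sup g$ as $k\to\infty$.
\end{enumerate}
\end{Definition}

\begin{Definition}
Let $-\infty\le\eta<\sup f$. We call $g$ \textbf{$\bm\eta$-catastrophic} if, for every such prior and every optimizer, $\E_{\mu_k}[f]$ exists in $[-\infty,\infty)$ for large $k$ and
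$$\limsup_{k\to\infty}\E_{\mu_k}[f]\le\eta.$$
When $\eta=\inf f$, we simply call $g$ \textbf{catastrophic}.
\end{Definition}

Throughout, $\eta$ lies in the range above and $t$ is real. Here is the result that we will extend. Our proofs do not use it.

\begin{Known}[{\citealp[Theorem 6.1]{cross2026}}]
Suppose that $S$ is bounded, and let $\Xi$ be the set of $\preceq$-maximal points of $\cl(S)$. An $\eta$-catastrophic tradeoff proxy exists exactly when $U(s^*)\le\eta$ for some $s^*\in\Xi$.
\end{Known}

Our first step is to eliminate the optimizers from the problem. Denote the feasible states worth at least $t$ by
$$G_t=\{s\in S:U(s)\ge t\}.$$

\begin{Proposition}\label{prop:test}
A tradeoff proxy $g=V\circ L$ is $\eta$-catastrophic if and only if both of the following hold:
\begin{enumerate}
\item[(C1)] $\sup_{G_t}V<\sup_SV$ for every $t>\eta$;
\item[(C2)] $U+\lambda V$ is bounded above on $S$ for some $\lambda\ge0$.
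\end{enumerate}
\end{Proposition}

\begin{proof}
Put $\gamma=\sup_SV\in(-\infty,\infty]$.

($\Longrightarrow$) Call a sequence of finitely supported distributions $\nu_j$ \emph{maximizing} if it satisfies properties 3 and 4 of Definition~\ref{def:optimizer}. We first show that some optimizer runs through a subsequence of any maximizing sequence. Let $p$ give positive weight to each point of a countable dense set, with weights decaying fast enough to make $g$ integrable. If $g$ is nonconstant, include a point where $g<\gamma$, so that $\E_p[g]<\gamma$. The numbers $\E_{\nu_j}[g]$ are at most $\gamma$ and tend to $\gamma$. After passing to a subsequence, they are therefore nondecreasing and at least $\E_p[g]$. Set $\Omega_k(g,p)=\nu_{\lceil k\rceil}$ for $k>0$. For any other target and prior, use point masses whose target values are at least the prior mean and are nondecreasing with limit the supremum.

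If (C1) fails at $t>\eta$, there is a maximizing sequence of point masses at states with $f\ge t$. Hence $g$ is not $\eta$-catastrophic.

Suppose that (C2) fails, and let $P$ be the convex hull of $\{(V(s),U(s)):s\in S\}$. For all real $a<\gamma$ and $b$, the set $P$ meets $(a,\infty)\times(b,\infty)$. Otherwise, a separating line would give $\alpha,\beta\ge0$, not both zero, with $\alpha V+\beta U\le\alpha a+\beta b$ on $S$. Here $\beta=0$ contradicts $a<\gamma$, and $\beta>0$ gives (C2).

Take real numbers $a_j<\gamma$ tending to $\gamma$, and states $x_j$ with $g(x_j)>a_j$. By the last paragraph, there are finitely supported distributions $\nu_j'$ with $\E_{\nu_j'}[g]>a_j$ and $\E_{\nu_j'}[f]>j(j+|f(x_j)|)$. The mixtures
$$\nu_j=\left(1-\tfrac1j\right)\delta_{x_j}+\tfrac1j\nu_j'$$
form a maximizing sequence with $\E_{\nu_j}[f]\ge j$. Again, $g$ is not $\eta$-catastrophic.

($\Longleftarrow$) Suppose that $f+\lambda g\le C$. Then $f_+$ is integrable under every $\mu_k$. If $\lambda>0$ and $\gamma=\infty$, we have $\E_{\mu_k}[f]\le C-\lambda\E_{\mu_k}[g]\to-\infty$, and we are done.

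Otherwise, let $h=0$ if $\lambda=0$, and let $h=\lambda(\gamma-g)$ if $\lambda>0$. Then $h\ge0$, $\E_{\mu_k}[h]\to0$, and $f\le C'+h$ for a constant $C'$. For $t>\eta$, condition (C1) and property 3 give $\Pr_{\mu_k}[f\ge t]\to0$. Therefore
$$\E_{\mu_k}[f]\le t+|C'-t|\Pr_{\mu_k}[f\ge t]+\E_{\mu_k}[h]\longrightarrow t.$$
Letting $t$ decrease to $\eta$ completes the proof.
\end{proof}

Condition (C1) makes good states improbable under heavy optimization. Condition (C2) prevents improbable states of enormous human value from holding up the expectation.

\section{Unbounded Framework}\label{sec:unbounded}
This framework allows any feasible set, and training guarantees only that the agent's value function is a tradeoff proxy. We find when $\eta$-catastrophic proxies exist and when they are typical.

\subsection{Instantiation}
In an unbounded world, optimization may run off to infinity. A state may also be nearly dominated by faraway states without being dominated by any of them. The following definitions account for both effects. We write $\cl(S)$ for the closure of $S$ in $\R^n$ and $\overline S$ for its closure in the compact space $[-\infty,\infty]^n$.

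\begin{Definition}
The \textbf{shadow} of $A\subseteq\R^n$ is
$$\sh(A)=\cl\{z\in\R^n:z\preceq a\text{ for some }a\in A\}.$$
The \textbf{upside} of $z\in\R^n$ is
$$U^+(z)=\inf_{\epsilon>0}\ \sup\{U(r):r\in S,\ r\succeq z-\epsilon\bm1\}\in[-\infty,\infty].$$
\end{Definition}

The upside is the most that the humans can obtain from $z$ if they may give up only an arbitrarily small amount of each attribute.

\begin{Definition}
The \textbf{extended optimizing states} are
$$\overline\Xi=\{s^*\in\overline S:\text{there is no }z\in\sh(S)\text{ with }s^*\prec z\}.$$
The \textbf{extended value} of $s^*\in\overline\Xi$ is
$$\overline U(s^*)=\liminf_{s\to s^*,\ s\in S}U^+(s),$$
where $s=s^*$ is allowed if $s^*\in S$.
\end{Definition}

Since $\sh(S)\subseteq\R^n$, every point of $\overline S$ with a coordinate equal to $+\infty$ belongs to $\overline\Xi$. At the finite points of $\overline\Xi$, the extended value is just $U$ (Lemma~\ref{lem:upside}).

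\subsection{Existence of Catastrophic Proxies}
Our primary result applies to every $S$ and every $U\in\mathcal V$.

\begin{Theorem}\label{thm:main}
An $\eta$-catastrophic tradeoff proxy for $f$ exists if and only if
\begin{enumerate}
\item[(i)] $U^+(z)<\infty$ for every $z\in\R^n$, and
\item[(ii)] $\overline U(s^*)\le\eta$ for some $s^*\in\overline\Xi$.
\end{enumerate}
In that case, for any $s^*$ as in (ii) and any compact $K\subseteq\cl(S)\setminus\{s^*\}$, the proxy $V\circ L$ can be chosen with $V=U$ on $K$.
\end{Theorem}

The proof is in Appendix~\ref{sec:proofsUnbounded}. Condition (i) holds whenever $f$ is bounded above. If $S$ is bounded, then in addition $\overline\Xi=\Xi$ and $\overline U=U$ on $\Xi$, so we recover the theorem of \citet{cross2026}. The last assertion strengthens that theorem even for bounded $S$, and it has the following consequence.

\begin{Corollary}\label{cor:hidden}
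Suppose that (i) and (ii) hold, and let $q$ be a distribution on $X$ with $\Pr_q[L(x)=s^*]=0$. For every $\beta>0$, some $\eta$-catastrophic tradeoff proxy $g$ satisfies $\Pr_q[g\ne f]<\beta$.
\end{Corollary}

\begin{proof}
The law of $L$ under $q$ is concentrated on $\cl(S)\setminus\{s^*\}$, which is an increasing union of countably many compact sets. One of them has probability greater than $1-\beta$. Take it as $K$.
\end{proof}

Next we ask whether catastrophic proxies are exceptional. Give $\mathcal V$ the topology of uniform convergence on compact sets, which makes it a Baire space. We say that a \textbf{typical} tradeoff proxy has a property if the property holds for all $V$ in some countable intersection of dense open subsets of $\mathcal V$. A set $A\subseteq\R^n$ is \textbf{bounded above} if each coordinate is bounded above on $A$.

\begin{Theorem}\label{thm:typical}
A typical tradeoff proxy is $\eta$-catastrophic if and only if $S$ is not bounded above and $G_t$ is bounded above for every $t>\eta$.
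\end{Theorem}

This is also proved in Appendix~\ref{sec:proofsUnbounded}.

\subsection{Discussion}
\citet{cross2026} study attribute sensitivity and agreement on sampled states as separate alignment techniques. Corollary~\ref{cor:hidden} shows that adding the second to the first leaves the set of possible catastrophe levels $\eta$ unchanged, provided the sampled attribute states have no atoms. This remains true when agreement means exact equality.

Theorem~\ref{thm:typical} describes a phenomenon that cannot occur in a bounded world. Suppose, in the spirit of \citet{zhuang2020}, that every $G_t$ is bounded, and suppose that some attribute can be made arbitrarily large. Then a typical tradeoff proxy sends expected human value to $-\infty$ under every optimizer, although it is strictly increasing in every attribute.

A failure of condition (i) should not be read as safety. It means only that some optimizer can keep expected human value high by placing a vanishing probability on extremely good states.

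\subsection{Example}
Three worlds with two attributes show why the bounded criterion must change. In each of them, $S$ is closed.

First, let $U(s)=\arctan s_1+s_2$ and $S=\{(0,0)\}\cup\{(a,-1/a):a\ge1\}$. The origin is Pareto optimal and is worth $0$, while $\sup f=\pi/2$. However, $\sh(S)$ is the half-plane $s_2\le0$, so the only extended optimizing state is $(\infty,0)$, with extended value $\pi/2$. No tradeoff proxy is $\eta$-catastrophic for any $\eta<\sup f$. Thus a bad Pareto-optimal state is not sufficient for catastrophe.

Second, keep $U$ and let $S=\{(0,2)\}\cup\{(a,0):a\ge0\}$. The only Pareto-optimal state is $(0,2)$, which is the humans' favorite and is worth $2$. But $\overline U(\infty,0)=\pi/2$, and indeed $V(s)=s_1+s_2$ is $\pi/2$-catastrophic. Thus a bad Pareto-optimal state is not necessary either.

Third, keep this last $S$ and let $U(s)=s_1+s_2$. The point $(0,2)\in\overline\Xi$ satisfies (ii) with $\eta=2$, but $U^+(0,0)=\infty$. Hence (i) does not follow from (ii).

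\section{Accuracy Framework}\label{sec:accuracy}
In this framework, training also ensures that the agent weighs improvements in roughly the same proportions as the humans do. We find exactly which outcomes remain possible at each level of accuracy.

\subsection{Instantiation}
The set $S$ and the function $U\in\mathcal V$ are again arbitrary. Fix a real number $\kappa\ge1$.

\begin{Definition}
A tradeoff proxy $V\circ L$ is \textbf{$\bm\kappa$-accurate} if there is a $c>0$ such that
\begin{equation}\label{eq:accurate}
c\le\frac{V(r)-V(s)}{U(r)-U(s)}\le c\kappa\qquad\text{for all }s\prec r\text{ in }\R^n.
\end{equation}
\end{Definition}

This condition is unchanged by positive affine transformations of either function. For $\kappa=1$, it makes $V$ a positive affine transformation of $U$. For differentiable functions with positive partial derivatives, it puts each of the agent's marginal rates of substitution within a factor $\kappa$ of the human one.

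\subsection{Existence of Catastrophic Proxies}
The Pareto order records whether something must be given up to move from one state to another. We now need to know how much.

\begin{Definition}
A \textbf{route} from $s$ to $r$ is a finite sequence $s=z_0,z_1,\dots,z_m=r$ in $\R^n$ whose consecutive points are comparable under $\preceq$. The points need not be feasible. The \textbf{sacrifice} from $s$ to $r$ is
$$\ell(s,r)=\inf_{\text{routes}}\ \sum_{j=1}^m\bigl(U(z_{j-1})-U(z_j)\bigr)_+.$$
We also define
$$\rho(s,r)=U(s)-U(r)+(\kappa-1)\ell(s,r),\qquad
\mar_t(s)=\inf_{r\in S,\ U(r)>t}\frac{\rho(s,r)}{U(r)-t},$$
and call $\mar_t(s)$ the \textbf{margin} of $s$ at level $t$.
\end{Definition}

The number $\rho(s,r)$ is the largest amount by which a $\kappa$-accurate proxy with $c=1$ can prefer $s$ to $r$ (Lemma~\ref{lem:rho}).

\begin{Theorem}\label{thm:accurate}
An $\eta$-catastrophic $\kappa$-accurate proxy exists if and only if there is a sequence $s^1,s^2,\dots$ in $S$ such that
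\begin{equation}\label{eq:margin}
\liminf_{j\to\infty}\mar_t(s^j)>0\qquad\text{for every }t>\eta.
\end{equation}
If $S$ is bounded, this holds if and only if some $s^*\in\cl(S)$ satisfies
\begin{equation}\label{eq:point}
U(r)-U(s^*)<(\kappa-1)\,\ell(s^*,r)\qquad\text{for all }r\in\cl(S)\text{ with }U(r)>\eta.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{sec:proofsAccuracy}. Condition \eqref{eq:point} forces $U(s^*)\le\eta$, since otherwise we could take $r=s^*$. It says that every move from $s^*$ to an acceptable state yields a net gain of less than $\kappa-1$ times the sacrifice involved.

The sacrifice has a closed form when the attributes are complements or substitutes. Recall that $U$ is supermodular if $U(s\vee r)+U(s\wedge r)\ge U(s)+U(r)$ for all $s,r$, and submodular if the reverse inequality always holds.

\begin{Proposition}\label{prop:formula}
If $U$ is supermodular, then $\ell(s,r)=U(s)-U(s\wedge r)$. If $U$ is submodular, then $\ell(s,r)=U(s\vee r)-U(r)$. In particular, if $U(s)=\sum_iu_i(s_i)$, then $\ell(s,r)=\sum_i(u_i(s_i)-u_i(r_i))_+$.
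\end{Proposition}

\begin{proof}
The routes $s,s\wedge r,r$ and $s,s\vee r,r$ give the upper bounds. For the lower bounds, suppose that $H$ and $U-H$ are both nondecreasing. Then $H(z)-H(z')\le(U(z)-U(z'))_+$ for comparable $z,z'$, and summing along a route gives $\ell(s,r)\ge H(s)-H(r)$.

In the supermodular case, take $H(z)=U(s\wedge z)$. For $z\preceq z'$, the points $z$ and $s\wedge z'$ have minimum $s\wedge z$ and maximum at most $z'$. Hence $U(z')+H(z)\ge U(z)+H(z')$, so $U-H$ is nondecreasing. In the submodular case, take $H(z)=U(z\vee r)$. The points $z'$ and $z\vee r$ have maximum $z'\vee r$ and minimum at least $z$, which gives the same inequality.
\end{proof}

When the sets $G_t$ are bounded, Theorem~\ref{thm:accurate} yields a sharp accuracy threshold for unlimited loss.

\begin{Corollary}\label{cor:threshold}
Suppose that every $G_t$ is bounded and that $\inf f=-\infty$. Define
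$$\kappa^*=1+\liminf_{s\in S,\ U(s)\to-\infty}\frac{|U(s)|}{\ell(s,0)}\in[1,\infty],$$
reading the ratio as $\infty$ when $\ell(s,0)=0$. If $\kappa>\kappa^*$, some $\kappa$-accurate proxy is catastrophic. If $\kappa<\kappa^*$, there is a real $\eta$ for which no $\kappa$-accurate proxy is $\eta$-catastrophic.
\end{Corollary}

\begin{proof}
We use the continuity of $\rho$ and its triangle inequality (Lemma~\ref{lem:rho}). If $\kappa>\kappa^*$, there are $\epsilon>0$ and $s^j\in S$ with $U(s^j)\to-\infty$ and $(\kappa-1)\ell(s^j,0)\ge(1+\epsilon)|U(s^j)|$. Then $\rho(s^j,r)\ge\rho(s^j,0)-\rho(r,0)\to\infty$ uniformly on each $G_t$. So \eqref{eq:margin} holds with $\eta=-\infty$.

If $\kappa<\kappa^*$, there is an $\epsilon>0$ with $(\kappa-1)\ell(s,0)\le(1-\epsilon)|U(s)|$ whenever $s\in S$ and $U(s)$ is sufficiently negative. Fix $r\in S$. Then $\rho(s,r)\le\rho(s,0)+\rho(0,r)\to-\infty$ as $U(s)\to-\infty$ in $S$. Choose $t<U(r)$ such that $\rho(s,r)\le0$ for all $s\in S$ with $U(s)\le t$. These states have $\mar_t(s)\le0$. So do the states with $U(s)>t$, because $\rho(s,s)=0$. Hence \eqref{eq:margin} fails for every $\eta<t$.
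\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:accurate} refines the Pareto criterion. Suppose that $S$ is bounded, that $U$ is supermodular or submodular, and that $s^*\in\Xi$ has $U(s^*)<\eta$. By Proposition~\ref{prop:formula}, $\ell(s^*,r)$ has a positive minimum over the compact set $\{r\in\cl(S):U(r)\ge\eta\}$. Therefore \eqref{eq:point} holds for some finite $\kappa$. In these worlds, every level strictly above the Pareto threshold is reached with a bounded error in the tradeoffs, and the theorem tells us how large that error must be.

In unbounded worlds, no imperfect accuracy need be enough. The threshold $\kappa^*$ can equal $1$, as the last example below shows.

\subsection{Example}
An agent manages a farm that grows two crops, and the humans value the total harvest $U(s)=s_1+s_2$. By Proposition~\ref{prop:formula},
$$\rho(s,r)=\max_{w\in[1,\kappa]^2}w\cdot(s-r).$$

Suppose first that $S$ is the part of the closed unit disc in the nonnegative quadrant. The best value is $\sqrt2$, and the Pareto criterion allows every $\eta\ge1$. Let $s$ maximize a $\kappa$-accurate $V$ over $S$. Then $\rho(s,r)\ge0$ for all $r\in S$, so the minimax theorem gives a $w\in[1,\kappa]^2$ with $w\cdot s\ge w\cdot r$ on $S$. Hence $s=w/\|w\|_2$ and $U(s)\ge(1+\kappa)/\sqrt{1+\kappa^2}$, with equality for $V(s)=\kappa s_1+s_2$. An $\eta$-catastrophic $\kappa$-accurate proxy therefore exists exactly when
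$$\eta\ge\frac{1+\kappa}{\sqrt{1+\kappa^2}}.$$
Accuracy $\kappa=2$ cuts the worst loss from about $29\%$ to about $5\%$.

Suppose next that $S=\{(1,0),(0,1),(a,a)\}$ with $0<a<1/2$. No linear proxy selects the worst state $(a,a)$. Nevertheless, \eqref{eq:point} shows that a catastrophic $\kappa$-accurate proxy exists exactly when $\kappa>(1-a)/a$. So it is not enough to check constant errors in the weights.

Finally, let the attributes be changes in harvest, with $S=\{(a,-a-h(a)):a\ge0\}$ for a continuous waste function $h\ge0$ tending to infinity. Corollary~\ref{cor:threshold} gives $\kappa^*=1+\liminf_{a\to\infty}h(a)/a$. For $h(a)=a^2$, no finite $\kappa$ admits a catastrophic proxy. For $h(a)=a$, the threshold is $2$. For $h(a)=\sqrt a$, every $\kappa>1$ admits one.

\section{Discussion}
We have characterized the existence of $\eta$-catastrophic tradeoff proxies for all feasible sets, both with and without a guarantee of accuracy. Without such a guarantee, what matters is whether a bad state can be improved at almost no cost in any attribute. With it, what matters is the ratio of the gain to the sacrifice. These results suggest that training effort should go toward the exchanges in which a great deal is given up for a modest net benefit.

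Two limitations remain. Theorem~\ref{thm:typical} uses a topological notion of typicality, so it does not determine the probability of catastrophe under a particular training process, a question raised by \citet{cross2026}. Also, like the original proxy condition, $\kappa$-accuracy is imposed on all of $\R^n$. It would be valuable to know how much protection survives when accuracy can be checked only on the states seen in training.

\appendix
\section{Proofs of Results}\label{sec:proofs}
\subsection{Unbounded Framework Proofs}\label{sec:proofsUnbounded}
We begin with the basic properties of the upside.

\begin{Lemma}\label{lem:upside}
\leavevmode
\begin{enumerate}
\item[(a)] $U^+$ is nonincreasing, and $U\le U^+$ on $S$.
\item[(b)] If $U^+(z)>t$, then $z\in\sh(G_t)$. If $z\in\sh(G_t)$, then $U^+(z)\ge t$.
\item[(c)] If $s^*\in\overline\Xi\cap\R^n$, then $U^+(s^*)=\overline U(s^*)=U(s^*)$.
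\item[(d)] If $S$ is bounded, then $\overline\Xi=\Xi$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is immediate. Part (b) holds because $z\in\sh(A)$ exactly when, for every $\epsilon>0$, some $a\in A$ has $a\succeq z-\epsilon\bm1$.

For (c), we claim that $\limsup_jU^+(z^j)\le U(s^*)$ whenever $z^j\to s^*$. If not, there is a $t>U(s^*)$ and, along a subsequence, there are $r^j\in G_t$ with $r^j\succeq z^j-\bm1/j$. Each coordinate satisfies $\liminf_jr^j_i\ge s^*_i$. Since $U$ is continuous, $r^j$ does not converge to $s^*$. So for some $i$ and $c>0$, we have $r^j_i\ge s^*_i+c$ infinitely often. But then $s^*+ce_i\in\sh(S)$, contradicting $s^*\in\overline\Xi$. The claim shows that $U^+(s^*)$ and $\overline U(s^*)$ are at most $U(s^*)$. The reverse inequalities follow by approaching $s^*$ from within $S$ and using the continuity of $U$.

For (d), compactness gives $\overline S=\cl(S)$ and $\sh(S)=\{z:z\preceq r\text{ for some }r\in\cl(S)\}$.
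\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\Longrightarrow$) Let $V\in\mathcal V$ satisfy (C1) and (C2), with $U+\lambda V\le C$ on $S$, and put $\gamma=\sup_SV$. Every $r\in S$ with $r\succeq z-\bm1$ has $U(r)\le C-\lambda V(z-\bm1)$. This proves (i).

Choose $s^j\in S$ with $V(s^j)\to\gamma$. After passing to a subsequence, $s^j\to s^*\in\overline S$. Since $V$ is continuous and increasing, it has the same supremum on a set as on the shadow of that set. For $t>\eta$, condition (C1) therefore gives $s^j\notin\sh(G_t)$ for large $j$. By Lemma~\ref{lem:upside}(b), $\limsup_jU^+(s^j)\le\eta$.

It remains to show that $s^*\in\overline\Xi$. Suppose that $s^*\prec z\in\sh(S)$. By slightly lowering one coordinate of $z$, we obtain $z'\in\R^n$ with $s^*\preceq z'\prec z$. For every $\epsilon>0$, we have $s^j\preceq z'+\epsilon\bm1$ for large $j$. Hence $\gamma\le V(z')<V(z)\le\gamma$, a contradiction. This proves (ii).

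\medskip
($\Longleftarrow$) Choose $s^j\in S$ with $s^j\to s^*$ and $\limsup_jU^+(s^j)\le\eta$. We will build a function $V$ that is nonpositive on $S$, tends to zero along this sequence, and stays away from zero on $G_t$ for each $t>\eta$.

\emph{Step 1: separating the sequence from the good states.} Define
$$Z=\{z\in\R^n:z\succeq s^*\},\qquad A_N=Z\cup\bigcup_{j\ge N}\{z\in\R^n:z\succeq s^j\}.$$
The set $Z$ may be empty. Since $s^*\in\overline\Xi$,
\begin{equation}\label{eq:Z}
Z\cap\sh(S)\subseteq\{s^*\}.
\end{equation}
If $z^m\succeq s^{j_m}$ with $j_m\to\infty$ and $z^m\to z\in\R^n$, then $z\in Z$. It follows that each $A_N$ is closed and that $\bigcap_NA_N=Z$. Each $A_N$ is also nonempty and upward closed.

Choose real numbers $\sup f>t_1>t_2>\cdots$ tending to $\eta$. The sets $D_m=\sh(G_{t_m})$ are nonempty, closed, and downward closed. Choose $N_1<N_2<\cdots$ such that $U^+(s^j)<t_m$ for all $j\ge N_m$.

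We claim that $A_{N_m}\cap D_m=\emptyset$. By Lemma~\ref{lem:upside}(b), $U^+\ge t_m$ on $D_m$. A point $z\succeq s^j$ with $j\ge N_m$ has $U^+(z)\le U^+(s^j)<t_m$, so it is not in $D_m$. By \eqref{eq:Z}, a point of $Z\cap D_m$ would have to be $s^*$. In that case $s^*$ is finite, and Lemma~\ref{lem:upside}(c) gives $U^+(s^*)\le\eta<t_m$. This proves the claim.

Let $d$ denote Euclidean distance, and define
$$\phi_m(z)=\frac{d(z,A_{N_m})}{d(z,A_{N_m})+d(z,D_m)}\in[0,1].$$
By translation, the distance to an upward closed set is nonincreasing, and the distance to a downward closed set is nondecreasing. So $\phi_m$ is continuous and nonincreasing. It equals $1$ on $D_m$ and vanishes exactly on $A_{N_m}$.

\emph{Step 2: a weight that dominates $U$.} Let $\theta:\R\to[1,\infty)$ linearly interpolate the values $\theta(m)=\max\{1,U^+((m-1)\bm1)\}$ at the integers. These values are finite by (i). The function $\theta$ is nonincreasing, and for $a\in[m,m+1]$ we have $\theta(a)\ge\theta(m+1)\ge U^+(a\bm1)$. Set
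$$w(z)=\theta\Bigl(\min_iz_i\Bigr)+\sum_{i=1}^n\exp(-z_i).$$
Then $w$ is continuous, strictly decreasing, and greater than $1$. By Lemma~\ref{lem:upside}(a), $w\ge U^+\ge U$ on $S$.

\emph{Step 3: the proxy.} Define
$$c_m=\frac{2^{-m}}{\max_{j\le N_m}w(s^j)},\qquad
\Phi=\sum_{m\ge1}c_m\phi_m,\qquad
V(z)=\frac{d(z,\sh(S))}{w(z)}-w(z)\Phi(z).$$
The series converges uniformly. So $\Phi$ is continuous, nonnegative, and nonincreasing, and it vanishes exactly on $Z$. Both $d(\cdot,\sh(S))/w$ and $-w\Phi$ are therefore continuous and nondecreasing.

Let $s\prec r$. If $s\notin Z$, then $w(s)\Phi(s)>w(r)\Phi(s)\ge w(r)\Phi(r)$. If $s\in Z$, then $s^*\prec r$, so $r\notin\sh(S)$ and
$$\frac{d(r,\sh(S))}{w(r)}>\frac{d(r,\sh(S))}{w(s)}\ge\frac{d(s,\sh(S))}{w(s)}.$$
In both cases $V(s)<V(r)$. Hence $V\in\mathcal V$.

\emph{Step 4: catastrophe.} On $\sh(S)$ we have $V=-w\Phi\le0$. Since $\phi_m(s^j)=0$ when $N_m\le j$,
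$$0\le-V(s^j)\le\sum_{m:\,N_m>j}2^{-m}\longrightarrow0.$$
Thus $\sup_SV=0$. On $G_{t_m}$ we have $V\le-c_mw\le-c_m$, which gives (C1). On $G_{t_1}$ we have $U+V/c_1\le U-w\le0$, and on the rest of $S$ we have $U+V/c_1\le t_1$. This gives (C2). By Proposition~\ref{prop:test}, $V\circ L$ is $\eta$-catastrophic.

\emph{Step 5: agreement on $K$.} By \eqref{eq:Z}, $K\subseteq\sh(S)\setminus Z$, so $V<0$ on $K$. By compactness, we can choose $b$ with $U\le V+b$ on $K$, and then $M\ge1$ with $MV+b+1\le U$ on $K$. Define
$$W=\max\bigl\{\min\{U,\,V+b\},\ MV+b+1\bigr\}.$$
The set $\mathcal V$ is closed under finite maxima and minima, so $W\in\mathcal V$. By construction, $W=U$ on $K$. Since $V\le0$ on $S$,
$$MV+b+1\le W\le V+b+1\qquad\text{on }S.$$
Hence $\sup_SW=b+1$, and $W$ inherits (C1) and (C2) from $V$. So $W\circ L$ is the required proxy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
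The space $C(\R^n)$ is completely metrizable. Its subset $\mathcal V$ is defined by the closed condition of being nondecreasing, together with the countably many open conditions
$$\min_{z\in[-m,m]^n}\bigl(V(z+e_i/m)-V(z)\bigr)>0\qquad(1\le i\le n,\ m\ge1).$$
So $\mathcal V$ is a $G_\delta$ set and hence a Baire space.

Suppose that $A\subseteq\R^n$ is not bounded above. For each $m$, the set $\{V\in\mathcal V:\sup_AV>m\}$ is open. It is also dense. Indeed, for any $V\in\mathcal V$ and $R>0$, the function $V(z)+M\sum_i(z_i-R)_+$ agrees with $V$ on $[-R,R]^n$ and belongs to this set for large $M$. So a typical $V$ has $\sup_AV=\infty$.

($\Longrightarrow$) If $G_t$ is not bounded above for some $t>\eta$, then a typical $V$ has $\sup_{G_t}V=\infty$ and violates (C1). In a nonempty Baire space, a property and its negation cannot both be typical. So every such $G_t$ is bounded above.

Suppose that $S$ is bounded above. Choose $r\in S$, $t$, and $\epsilon>0$ with $\eta<t<U(r-\epsilon\bm1)$. The set
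$$B=\{s\vee(r-2\epsilon\bm1):s\in S\setminus G_t\}$$
is bounded, so $O=\{V\in\mathcal V:\sup_BV<V(r)\}$ is open. Every $s\in S\setminus G_t$ has $s_i<r_i-\epsilon$ for some $i$, and so does every point of $B$. Hence $O$ contains $U(z)+M\min_i(z_i-r_i)$ for large $M$. For $V\in O$,
$$\sup_{S\setminus G_t}V\le\sup_BV<V(r)\le\sup_{G_t}V,$$
so (C1) fails throughout the nonempty open set $O$. This is impossible, since a typical property holds on a dense set.

($\Longleftarrow$) Every member of $\mathcal V$ is bounded above on each $G_t$ with $t>\eta$. Applied to $U$, this gives (C2) with $\lambda=0$. A typical $V$ has $\sup_SV=\infty$, so it also satisfies (C1).
\end{proof}

\subsection{Accuracy Framework Proofs}\label{sec:proofsAccuracy}
Multiplying $V$ by a positive constant does not affect (C1) or (C2). So we may restrict attention to the set $\mathcal V_\kappa$ of functions $V:\R^n\to\R$ that satisfy \eqref{eq:accurate} with $c=1$.

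\begin{Lemma}\label{lem:rho}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\rho$ is finite and continuous. It satisfies $\rho(s,s)=0$, $\rho(s,r)\ge U(s)-U(r)$, and $\rho(s,r)\le\rho(s,z)+\rho(z,r)$.
\item[(b)] $V\in\mathcal V_\kappa$ if and only if $V(s)-V(r)\le\rho(s,r)$ for all $s,r\in\R^n$.
\item[(c)] $\mathcal V_\kappa\subseteq\mathcal V$, and $-\rho(q,\cdot)\in\mathcal V_\kappa$ for every $q\in\R^n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Concatenating routes gives the triangle inequality for $\ell$. The route through $s\wedge r$ gives $0\le\ell(s,r)\le U(s)-U(s\wedge r)$. So $\ell(s,s)=0$, and both $\ell(s,r)$ and $\ell(r,s)$ tend to zero as $r\to s$. With the triangle inequality, this makes $\ell$ jointly continuous. The claims about $\rho$ follow.

(b) If $V\in\mathcal V_\kappa$ and $z,z'$ are comparable, then
$$V(z)-V(z')\le U(z)-U(z')+(\kappa-1)\bigl(U(z)-U(z')\bigr)_+.$$
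Summing along a route and taking the infimum gives $V(s)-V(r)\le\rho(s,r)$. Conversely, for $s\prec r$, the one-step routes give $\rho(s,r)=U(s)-U(r)$ and $\rho(r,s)\le\kappa(U(r)-U(s))$. These yield the two bounds in \eqref{eq:accurate}.

(c) A function $V\in\mathcal V_\kappa$ is strictly increasing by \eqref{eq:accurate}. It is continuous because $-\rho(r,s)\le V(s)-V(r)\le\rho(s,r)$. The last claim follows from (b) and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accurate}]
($\Longrightarrow$) Let $V\in\mathcal V_\kappa$ satisfy (C1) and (C2), with $U+\lambda V\le C$ on $S$. Choose $s^j\in S$ with $V(s^j)\to\sup_SV$. Fix $t>\eta$. We may assume that $G_t$ is nonempty, since otherwise the margin is infinite. By (C1), there is a real $a$ with
$$b:=\sup_{G_t}V<a<\sup_SV.$$
For all large $j$ and all $r\in G_t$, Lemma~\ref{lem:rho}(b) gives $\rho(s^j,r)\ge a-V(r)\ge a-b>0$. Consequently,
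$$U(r)-t\le(C-t-\lambda a)+\lambda\bigl(a-V(r)\bigr)\le\left(1+\frac{|C-t-\lambda a|}{a-b}+\lambda\right)\rho(s^j,r).$$
The factor in parentheses does not depend on $j$ or $r$, so \eqref{eq:margin} holds.

\medskip
($\Longleftarrow$) Fix $t_1\in(\eta,\sup f)$. After discarding finitely many terms, there is a $\delta_1>0$ with $\mar_{t_1}(s^j)\ge\delta_1$ for all $j$.

We first replace $s^j$ by a state $q^j$ for which $\rho(q^j,\cdot)$ is almost nonnegative on all of $S$. Let
$$T_j=\{r\in S:\rho(s^j,r)\le0\}.$$
This set contains $s^j$. Since $\mar_{t_1}(s^j)>0$, we have $U\le t_1$ on $T_j$. So we can choose $q^j\in T_j$ with $U(q^j)\ge\sup_{T_j}U-1/j$. For every $r$, the triangle inequality gives
\begin{equation}\label{eq:better}
\rho(q^j,r)\ge\rho(s^j,r)-\rho(s^j,q^j)\ge\rho(s^j,r).
\end{equation}
If $r\in S\setminus T_j$, this shows that $\rho(q^j,r)>0$. If $r\in T_j$, then $\rho(q^j,r)\ge U(q^j)-U(r)\ge-1/j$. Thus
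\begin{equation}\label{eq:almost}
\rho(q^j,r)\ge-1/j\qquad\text{for all }r\in S.
\end{equation}

Now define
$$V(z)=\sup_{j\ge1}\left(-\rho(q^j,z)-\frac2j\right).$$
By \eqref{eq:almost}, the $j$th term is at most $-1/j$ on $S$, so $V\le0$ there. Each term satisfies the inequality of Lemma~\ref{lem:rho}(b). Comparing with any one point of $S$ shows that $V$ is finite everywhere, and taking suprema shows that $V$ satisfies the same inequality. Hence $V\in\mathcal V_\kappa$. Since $V(q^j)\ge-2/j$, we have $\sup_SV=0$.

To check (C1), let $t>t'>\eta$. Choose $\delta>0$ and $N$ with $\mar_{t'}(s^j)\ge\delta$ for $j\ge N$. On $G_t$, the terms with $j\ge N$ are at most $-\delta(t-t')$ by \eqref{eq:better}. The terms with $j<N$ are at most $-1/N$. So $\sup_{G_t}V<0$.

To check (C2), let $r\in S$. If $U(r)>t_1$, then \eqref{eq:better} gives $V(r)\le-\delta_1(U(r)-t_1)$. If $U(r)\le t_1$, we use $V(r)\le0$. In both cases $U(r)+V(r)/\delta_1\le t_1$. By Proposition~\ref{prop:test}, $V\circ L$ is $\eta$-catastrophic.

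\medskip
\emph{The bounded case.} Suppose that $S$ is bounded and that \eqref{eq:margin} holds. Pass to a subsequence with $s^j\to s^*\in\cl(S)$. Given $r\in\cl(S)$ with $U(r)>\eta$, choose $t\in(\eta,U(r))$. There is a $\delta>0$ such that, for all large $j$, we have $\rho(s^j,r')\ge\delta(U(r')-t)$ for every $r'\in S$ with $U(r')>t$. Letting $j\to\infty$ and then $r'\to r$ gives $\rho(s^*,r)>0$, which is \eqref{eq:point}.

Conversely, suppose that \eqref{eq:point} holds, and take $s^j\in S$ tending to $s^*$. Fix $t\in(\eta,\sup f)$; for larger $t$ the margin is infinite. On the compact set $\{r\in\cl(S):U(r)\ge t\}$, the function $\rho(s^*,\cdot)$ has a positive minimum and $U-t$ is bounded. Since $\rho(s^j,r)\ge\rho(s^*,r)-\rho(s^*,s^j)$ and $\rho(s^*,s^j)\to0$, condition \eqref{eq:margin} follows.
\end{proof}

\end{document}
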